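# A short convergence proof for the symmetric multisplitting method of Cao and Liu

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric multisplitting method of Cao and Liu solves a symmetric positive definite (s.p.d.) system $Ax=b$. It is built from a Stieltjes diagonally compensated reduction of $A$, two-side weak regular splittings of the diagonal blocks of that reduction, and weights that are scalar on each block. Cao and Liu proved convergence provided that the resulting preconditioning matrix $G$ is s.p.d. We give a short proof that uses only elementary linear algebra and the existence of a Perron vector. The proof also shows that, in this setting, $G$ is always s.p.d., so that hypothesis can be dropped.

*Keywords:* Multisplitting; Weak regular splitting; Perron vector; Diagonally compensated reduction

## 1. Introduction

We are concerned with the parallel iterative solution of

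$$Ax=b, \tag{1.1}$$

with $A$ a real s.p.d. matrix. Multisplitting methods go back to O'Leary and White [1], and the positive definite case is treated in, e.g., [2,3]. Cao and Liu [4] obtained a symmetric multisplitting method for an arbitrary s.p.d. matrix by first passing to a Stieltjes matrix $\widehat A$, using the diagonally compensated reduction of Axelsson and Kolotilina [5]. Cao [6] applied the same reduction to two-stage methods.

The main convergence theorem is [4, Theorem 2], and the original proof is the only one we know. It expands the iteration matrix for $\widehat A$ block by block to see that it is nonnegative. It then invokes the inequality $\widehat A^{-1}\ge0$, a convergence theorem of White [7], and an eigenvalue comparison lemma from [5]. Positive definiteness of the preconditioning matrix $G$ is assumed. It is verified afterwards in special cases, by $H$-matrix theory or by restricting the weights.

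We keep the idea of [4] of treating $\widehat A$ first. The block expansion is replaced by the identity

$$I-(I+J)(I-T)=(T-J)+JT.$$

White's theorem and the inequality $\widehat A^{-1}\ge0$ are replaced by a single evaluation of the quadratic form of $\widehat A$. Symmetry then forces $G$ to be positive definite, so no special cases have to be verified. The one argument gives Theorems 1, 2 and 2′ of [4], the last two without their definiteness hypothesis.

## 2. Preliminaries

All matrices are real, inequalities between matrices or vectors are entrywise, and $\rho$ denotes the spectral radius. A *Stieltjes matrix* is an s.p.d. matrix with nonpositive off-diagonal entries. As in [4], a splitting $S=B-C$ with $B$ nonsingular is *two-side weak regular* if

$$B^{-1}\ge0,\qquad B^{-1}C\ge0,\qquad CB^{-1}\ge0. \tag{2.1}$$

When $B$ and $C$ are symmetric, the third inequality is the transpose of the second.

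We use the Perron–Frobenius theorem in its weak form [8, Theorem 8.3.1]: *if $X\ge0$ is square, then $Xy=\rho(X)y$ for some nonzero vector $y\ge0$.*

Let $A$ be s.p.d. Choose a symmetric matrix $R=(r_{ij})\ge0$ and a vector $v$ with positive entries, and let $D$ be the diagonal matrix with $Dv=Rv$. Then $\widehat A=A+D-R$ is called a *diagonally compensated reduced matrix* of $A$ [5]. Expanding the squares gives the familiar identity

$$x^{T}\widehat Ax-x^{T}Ax=\frac12\sum_{i,j}r_{ij}v_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2\ge0. \tag{2.2}$$

The following lemma takes the place of the block computation in [4].

**Lemma 1.** *Let $S=B-C-F$, where $B$ is nonsingular, $B^{-1}\ge0$ and $B^{-1}C\ge0$. If $0\le L\le F$ and $P=B^{-1}+B^{-1}LB^{-1}$, then $I-PS\ge0$.*

**Proof.** Put $J=B^{-1}L$ and $T=B^{-1}C+B^{-1}F$, so that $0\le J\le T$. Since $P=(I+J)B^{-1}$ and $S=B(I-T)$, we have

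$$I-PS=I-(I+J)(I-T)=(T-J)+JT\ge0.\qquad\square$$

## 3. Main results

We first describe the method of [4]. Let $\widehat A$ be a Stieltjes diagonally compensated reduced matrix of $A$. Partition it into $K\times K$ blocks, with square diagonal blocks $\widehat A_i$, and choose splittings $\widehat A_i=B_i-C_i$ with $B_i$ nonsingular. Then

$$\widehat A=B-C-F,\qquad B=\operatorname{diag}(B_1,\dots,B_K),\quad C=\operatorname{diag}(C_1,\dots,C_K), \tag{3.1}$$

where $-F$ is the block off-diagonal part of $\widehat A$. In particular, $F=F^T\ge0$.

Let $L_k$ agree with $F$ in the blocks $(i,k)$ with $i>k$ and vanish elsewhere. The splitting matrices and weights are

$$M_k=B-L_k,\qquad E_k=\operatorname{diag}\big(d^{(k)}_1I_1,\dots,d^{(k)}_KI_K\big)\ge0,\qquad \sum_{k=1}^KE_k=I, \tag{3.2}$$

where the $d_i^{(k)}$ are scalars and $I_i$ is the identity of the same order as $\widehat A_i$. These are the matrices (3.4) and (3.5) of [4]. The symmetric multisplitting method is

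$$x^{m+1}=x^m+G(b-Ax^m),\qquad G=\tfrac12(P+P^T),\qquad P=\sum_{k=1}^KE_kM_k^{-1}. \tag{3.3}$$

Its iteration matrix is $H=I-GA$. We also write $\widehat H=I-G\widehat A$.

**Theorem 1.** *Let $A$ be s.p.d. and let $\widehat A$ be a Stieltjes diagonally compensated reduced matrix of $A$. Let $G$ be given by (3.1)–(3.3), with every splitting $\widehat A_i=B_i-C_i$ two-side weak regular. Then $\rho(\widehat H)<1$, the matrix $G$ is s.p.d., and $\rho(H)<1$. Hence the method (3.3) converges to the solution of (1.1) from every initial vector.*

**Proof.** *Step 1: $\widehat H\ge0$.* The matrix $L_k$ vanishes outside block column $k$, and block row $k$ of $B^{-1}L_k$ is zero. Thus $L_kB^{-1}L_k=0$, which gives $M_k^{-1}=B^{-1}+B^{-1}L_kB^{-1}$. Since each $E_k$ commutes with $B^{-1}$,

$$P=B^{-1}+B^{-1}LB^{-1},\qquad\text{where}\quad 0\le L:=\sum_kE_kL_k\le\sum_kL_k\le F. \tag{3.4}$$

Lemma 1 gives $I-P\widehat A\ge0$. The lemma also applies to $\widehat A=B^T-C^T-F$ and $L^T$, because $B^{-T}C^T=(CB^{-1})^T\ge0$. This gives $I-P^T\widehat A\ge0$. Averaging the two inequalities, we obtain $\widehat H\ge0$.

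*Step 2: $\rho(\widehat H)<1$.* Put $r=\rho(\widehat H)$. Take a nonzero $y\ge0$ with $\widehat H^Ty=ry$, and set $z=Gy$. By (3.4), $z\ge\frac12B^{-1}y\ge0$, and $z\ne0$ because $B^{-1}y\ne0$. Since $\widehat H^T=I-\widehat AG$, the eigenvalue equation reads $\widehat Az=(1-r)y$. Therefore

$$0<z^T\widehat Az=(1-r)\,z^Ty.$$

As $z^Ty\ge0$, it follows that $r<1$.

*Step 3: $G$ is s.p.d. and $\rho(H)<1$.* The matrix $G\widehat A$ is similar to the symmetric matrix $\widehat A^{1/2}G\widehat A^{1/2}$. Its eigenvalues are therefore real, and by Step 2 they lie in $(0,2)$. Hence $\widehat A^{1/2}G\widehat A^{1/2}$ is s.p.d., and so is $G$.

The symmetric matrix $G^{1/2}\widehat AG^{1/2}$ is also similar to $G\widehat A$. By (2.2), for every $x\neq0$,

$$0<x^TG^{1/2}AG^{1/2}x\le x^TG^{1/2}\widehat AG^{1/2}x<2x^Tx.$$

Since $GA$ is similar to $G^{1/2}AG^{1/2}$, its eigenvalues lie in $(0,2)$. Thus $\rho(H)<1$. $\square$

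The tools in Steps 2 and 3 are classical. Perron–Frobenius theory has long been used to analyse splittings [9]. It is also known that a convergent symmetric splitting of an s.p.d. matrix has an s.p.d. splitting matrix; see Wathen [10] for a more general statement about inertia. The last display is the comparison that underlies the lemma of Axelsson and Kolotilina [5].

To apply Theorem 1, one only has to check the signs in (2.1). The following block splittings are considered in [4].

(i) *Band splitting.* $B_i$ retains the main diagonal of $\widehat A_i$ and a symmetric set of its other diagonals, and is zero elsewhere.

(ii) *Jacobi splitting.* This is the case of (i) in which only the main diagonal is retained.

(iii) *SSOR splitting.* Write $\widehat A_i=D_i-U_i-U_i^T$, with $D_i$ diagonal and $U_i$ strictly upper triangular. Then

$$B_i=\frac{(D_i-\omega U_i)^TD_i^{-1}(D_i-\omega U_i)}{\omega(2-\omega)},\qquad C_i=\frac{V_i^TD_i^{-1}V_i}{\omega(2-\omega)},\qquad V_i=(1-\omega)D_i+\omega U_i.$$

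**Corollary 1.** *Let $A$ be s.p.d. and let $\widehat A$ be a Stieltjes diagonally compensated reduced matrix of $A$. For each diagonal block of $\widehat A$, choose a band splitting, the Jacobi splitting, or an SSOR splitting with $0<\omega\le1$. Then, for all weights of the form (3.2), $G$ is s.p.d. and the method (3.3) converges.*

**Proof.** In each case $C_i\ge0$, so by Theorem 1 it suffices to show that $B_i$ is nonsingular and $B_i^{-1}\ge0$. In case (iii) this follows from the finite expansion

$$(D_i-\omega U_i)^{-1}=\sum_{j\ge0}(\omega D_i^{-1}U_i)^jD_i^{-1}\ge0.$$

In cases (i) and (ii) we recall a standard argument. The matrix $B_i$ is symmetric, has nonpositive off-diagonal entries, and satisfies $B_i\ge\widehat A_i$. Hence, for $x\ne0$,

$$x^TB_ix\ge|x|^TB_i|x|\ge|x|^T\widehat A_i|x|>0,$$

so $B_i$ is s.p.d. Suppose that $B_ix\ge0$, and write $x=p-q$ with $p,q\ge0$ of disjoint supports. Then $q^TB_iq\le q^TB_ip\le0$, so $q=0$ and $x\ge0$. Thus $B_i^{-1}\ge0$. $\square$

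Corollary 1 contains Theorems 3 and 4 of [4], and with them the diagonally dominant case [4, Corollary 1]. For SSOR splittings it also removes the requirement of [4, Theorem 4] that $d_j^{(k)}=0$ for $j>k$.

Finally, Theorem 1 becomes false if the third inequality in (2.1) is omitted. Take $K=1$, $R=0$ and

$$A=\widehat A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad B^{-1}=\frac1{48}\begin{pmatrix}32&16\\1&2\end{pmatrix},\qquad\text{so that}\quad G=\frac1{96}\begin{pmatrix}64&17\\17&4\end{pmatrix}.$$

Here $B^{-1}\ge0$ and $B^{-1}C=\operatorname{diag}(0,15/16)\ge0$, but $\det G<0$. Hence $GA$ has a negative eigenvalue, and $\rho(H)>1$.
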